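# Biased Natural Actor-Critics at Several Discount Factors Recover the Average Reward Natural Gradient: Sharp Error Rates for Finite Mixing MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the biased directions computed by discounted natural actor-critics determine the average reward natural policy gradient in every finite MDP in which the policy has a finite mixing time. It suffices to evaluate them at several discount factors from any fixed interval in $[0,1)$. This removes the condition that Thomas (2012) needed for a single discount factor. With exact critics, we obtain an exactly unbiased update. With critics of error $\delta$, we use $O(\log(1/\delta))$ evaluations to obtain error $O\big(\delta^{\alpha}\log^{(1-\alpha)/2}(1/\delta)\big)$, where $\alpha\in(0,1)$ is an explicit function of the interval and the mixing time. No algorithm that sees the MDP only through such critics has a better worst-case rate, even in the logarithmic factor. For tabular softmax policies, under a common bound on the mixing times of all policies, the same rate is the smallest achievable loss in average reward.

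## 1. Introduction

We show that biased discounted reward natural actor-critics can be turned into unbiased average reward algorithms on every finite mixing MDP, without changing the critic and without letting the discount factor approach one. Thomas (2012; 2014) proved that they already are such algorithms when the discounted value function is orthogonal to the gradient of the stationary distribution. His theorem is the case $m=1$ of an identity that we prove for $m$ discount factors. Choosing $m$ at random removes the condition, at an expected cost of $1+\epsilon$ exact critic evaluations per update. For deterministic exact recovery, $2|\mathcal S|-1$ discount factors are necessary and sufficient.

Our main result concerns inexact critics. When each evaluation has an arbitrary error of size at most $\delta$, the smallest worst-case error in the average reward natural gradient is

$$\Theta\Big(\delta^{\alpha}\,\big(\ln(1/\delta)\big)^{(1-\alpha)/2}\Big)\qquad\text{as }\delta\to0 .$$

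The exponent and the constants depend only on the mixing time and the interval of permitted discount factors. Our algorithm attains this rate without knowing the mixing time. For tabular policies, it is within a factor of 24 of optimal for every mixing time, every interval, and every $\delta\le1$.

Finally, we prove that the resulting tabular actor is globally optimal for the average reward up to a loss of the same order, provided that all policies mix. This loss cannot be avoided by any algorithm whose only access to the MDP is through these critics.

## 2. Problem

We consider an MDP with finite state and action sets $\mathcal S$ and $\mathcal A$, transition probabilities $\mathcal P^a_{ss'}$, and rewards $r_t=\mathcal R^{a_t}_{s_t}\in[-1,1]$. A parameterized policy $\mu_\theta(s,a)$ is positive and differentiable in $\theta\in\mathbb R^n$. For the policy under discussion, $P$ is the state transition matrix and $R$ is the vector of expected one-step rewards.

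A policy has *mixing time at most* $\tau$, a positive integer, if

$$\max_{s,s'}\|P^\tau(s,\cdot)-P^\tau(s',\cdot)\|_{\rm TV}\le\tfrac12. \tag{1}$$

We assume this throughout. For a finite MDP, some such $\tau$ exists exactly when the state distribution has a limit $\bar d$ that does not depend on the initial state, which is Thomas's standing assumption. We write $\rho=2^{-1/\tau}$. Since $1-2^{-x}\ge x/2$ on $[0,1]$, we have $1/(1-\rho)\le2\tau$.

The objective is the average reward, $\bar J=\bar d^\top R$. The effect of an action on the reward $k$ steps later is

$$A_k(s,a)=\mathrm E[r_k\mid s_0=s,a_0=a]-\mathrm E[r_k\mid s_0=s].$$

The discounted advantage function is $A^\gamma=Q^\gamma-V^\gamma=\sum_k\gamma^kA_k$, and the average reward advantage function is $\bar A=\sum_kA_k$.

Discount factors must be taken from a fixed interval $\Gamma=[\gamma_-,\gamma_+]$, where $0\le\gamma_-<\gamma_+<1$. The longest permitted horizon is $H=1/(1-\gamma_+)$. It may be much shorter than $\tau$.

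## 3. Policy Gradient

Let $\psi_{sa}=\nabla\log\mu_\theta(s,a)$ and $F=\mathrm E[\psi\psi^\top]$, where states are drawn from $\bar d$ and actions from $\mu_\theta$. Sutton et al. (2000) proved that $\nabla\bar J=\mathrm E[\psi\bar A]$. Kakade (2002) introduced the natural policy gradient $\bar w$, which solves $F\bar w=\nabla \bar J$. Peters & Schaal (2008) then built natural actor-critics on discounted value functions. Thomas (2012) observed that their critics weight states by $\bar d$, and so aim at the *biased direction* $w_\gamma$, which solves $Fw_\gamma=\mathrm E[\psi A^\gamma]$. He proved that $w_\gamma=\bar w$ whenever

$$\sum_sV^\gamma(s)\,\nabla\bar d(s)=0. \tag{2}$$

When Equation 2 fails, the usual remedy is to take $\gamma$ close to one. Baxter & Bartlett (2001) had identified $(1-\gamma)$ times the left side of Equation 2 as the bias of the ordinary gradient. They, Bartlett & Baxter (2000), and Kakade (2001) bounded this bias in terms of mixing. Wang et al. (2025) gave $O(1-\gamma)$ bounds relative to the normalized discounted gradient. For episodic problems, Nota & Thomas (2020) showed that the biased update need not be a gradient, and Nota (2022) restored convergence by sending $\gamma$ to one. None of these guarantees makes the error vanish while the horizon stays bounded.

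Other work combines horizons. Fedus et al. (2019) mixed discounted value functions to obtain hyperbolic discounting. Closest to our work, Tang et al. (2021) expanded long-horizon values in a Taylor series about a smaller discount factor. Each term of their series requires solving a new problem whose reward is built from the previous term. Our Theorem 1 is an interpolation counterpart of that expansion that needs only the vectors $w_\gamma$. To our knowledge, the best accuracy obtainable from inexact vectors $w_\gamma$ has not been determined before.

We treat two settings together.

* **(P) General parameterization.** $F$ is invertible, and errors are measured in the Fisher norm, $\|w\|=(w^\top Fw)^{1/2}$.
* **(T) Tabular softmax.** Here $\mu_\theta(s,a)\propto e^{\theta(s,a)}$ and $F$ is singular. We use the standard solutions $w_\gamma=A^\gamma$ and $\bar w=\bar A$, and errors are measured in the maximum norm.

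A *$\delta$-accurate critic* takes $\theta$ and $\gamma\in\Gamma$ and returns a vector within distance $\delta$ of $w_\gamma$. Its error is otherwise arbitrary, as it may be under function approximation. Algorithms are told $\delta$ and the norm.

## 4. Finding $\bar w$

We begin with exact critics. The biased directions are the values of a power series whose value at one is $\bar w$.

**Lemma 1.** *In both settings there are vectors $c_k$ with $\|c_k\|\le4\rho^k$ such that $w_\gamma=\sum_{k\ge0}\gamma^kc_k$ and $\bar w=\sum_{k\ge0}c_k$.*

*Proof.* Clearly $|A_0|\le2$. For $k\ge1$, $A_k(s,a)$ is a difference of two averages of the entries of $P^{k-1}R$. By Equation 1, multiplication by $P^\tau$ at least halves the range of a vector. Hence

$$|A_k(s,a)|\le2\cdot2^{-\lfloor(k-1)/\tau\rfloor}\le4\rho^k.$$

In (T), take $c_k=A_k$. In (P), take $c_k=F^{-1}\mathrm E[\psi A_k]$. Its Fisher norm is the $L^2$ norm of the orthogonal projection of $A_k$ onto the span of the components of $\psi$, which is at most $\max|A_k|$. □

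Fix distinct $\gamma_1,\gamma_2,\ldots\in\Gamma$. Extrapolating the first $m$ biased directions to $\gamma=1$ by a polynomial gives

$$w^{(m)}=\sum_{j=1}^m\ell_j\,w_{\gamma_j},\qquad \ell_j=\prod_{i\le m,\ i\ne j}\frac{1-\gamma_i}{\gamma_j-\gamma_i}.$$

We randomize $m$ by the debiasing device of McLeish (2011) and Rhee & Glynn (2015). For $\epsilon\in(0,1]$, draw an integer $\tilde m\ge1$ with $\Pr(\tilde m\ge m)=\epsilon/m^2$ for $m\ge2$, and set

$$\tilde w=w_{\gamma_1}+\sum_{m=2}^{\tilde m}\frac{m^2}{\epsilon}\big(w^{(m)}-w^{(m-1)}\big).$$

With probability $1-\epsilon/4$, this is the ordinary biased update.

**Theorem 1.** *(a) In setting (P),*

$$F\big(\bar w-w^{(m)}\big)=\sum_sV_m(s)\,\nabla\bar d(s),\qquad V_m=P^{m-1}\prod_{j=1}^m\Big[(1-\gamma_j)(I-\gamma_jP)^{-1}\Big]R. \tag{3}$$

*(b) In both settings, $\|\bar w-w^{(m)}\|\le8\tau\rho^m$.*

*(c) In both settings, $\tilde w$ is bounded, $\mathrm E[\tilde w]=\bar w$, and $\mathrm E[\tilde m]\le1+\epsilon$.*

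Since $V_1=(1-\gamma_1)V^{\gamma_1}$, part (a) contains Thomas's theorem. Part (c) gives unbiasedness without Equation 2.

*Proof.* Let $T=T_1+\dots+T_m$, where the $T_j\ge1$ are independent and $\Pr(T_j>k)=\gamma_j^k$. Then $\mathrm E[z^T]=\prod_j(1-\gamma_j)z/(1-\gamma_jz)$. For fixed $z\in(0,1)$, consider

$$p(\gamma)=\frac1{1-\gamma z}\Bigg(1-\prod_{j=1}^m\frac{(\gamma-\gamma_j)z}{1-\gamma_jz}\Bigg).$$

The expression in parentheses vanishes at $\gamma=1/z$, so $p$ is a polynomial of degree less than $m$. Lagrange's formula $p(1)=\sum_j\ell_jp(\gamma_j)$ reads

$$\frac{1-\mathrm E[z^T]}{1-z}=\sum_j\frac{\ell_j}{1-\gamma_jz}.$$

Comparing coefficients of $z^k$ gives $\Pr(T>k)=\sum_j\ell_j\gamma_j^k$. By Lemma 1,

$$\bar w-w^{(m)}=\sum_k\Pr(T\le k)\,c_k=\mathrm E\Big[\sum_{k\ge T}c_k\Big]. \tag{4}$$

Since $T\ge m$, the norm of this vector is at most $4\rho^m/(1-\rho)\le 8\tau\rho^m$. This proves (b).

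For (a), differentiating $\bar d^\top=\bar d^\top P$ shows that, for every vector $h$,

$$\sum_s\big((I-P)h\big)(s)\,\nabla\bar d(s)=\mathrm E[\psi_{s_0a_0}h(s_1)].$$

For $h=P^{k-1}R$, the right side is $Fc_k$. Sum over $k\ge l$, where $l\ge1$. The left side telescopes, $P^kR$ tends to a constant vector, and $\sum_s\nabla\bar d(s)=0$. Therefore

$$F\sum_{k\ge l}c_k=\sum_s(P^{l-1}R)(s)\,\nabla\bar d(s).$$

Substituting this into Equation 4 and using $\mathrm E[P^{T-1}]R=V_m$ gives Equation 3.

For (c), part (b) shows that $\sum_m m^2\|w^{(m)}-w^{(m-1)}\|$ is finite. So $\tilde w$ is bounded, and its expectation telescopes to $\lim_mw^{(m)}=\bar w$. Finally, $\mathrm E[\tilde m]=1+\epsilon\sum_{m\ge2}m^{-2}\le1+\epsilon$. □

If the number of states is known, randomization is unnecessary. We use the fact, familiar from Blackwell (1962), that discounted values are rational functions of $\gamma$.

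**Theorem 2.** *Let $S=|\mathcal S|\ge2$. In both settings, the biased directions at any $2S-1$ distinct discount factors determine $\bar w$. For any $2S-2$ discount factors, there are two $S$-state MDPs and a policy for which the biased directions agree at these discount factors but the vectors $\bar w$ differ.*

*Proof.* For $k\ge1$, $c_k$ is the image of $P^{k-1}R$ under a fixed linear map that annihilates constant vectors. Let $\tilde P$ be the operator that $P$ induces on $\mathbb R^S$ modulo constants. It acts on a space of dimension $S-1$ and has spectral radius less than one. By Cramer's rule, $w_\gamma=U_0(\gamma)/h_0(\gamma)$, where the vector polynomial $U_0$ and $h_0(\gamma)=\det(I-\gamma\tilde P)$ have degree at most $S-1$. Moreover, $h_0$ has no zero in $[0,1]$.

Now find a nonzero pair $(U,h)$ of polynomials of degree at most $S-1$ that solves the linear equations $U(\gamma_j)=h(\gamma_j)w_{\gamma_j}$. Such a pair exists, and necessarily $h\not\equiv0$. The polynomial $Uh_0-U_0h$ has degree at most $2S-2$ and has $2S-1$ zeros, so it vanishes identically. Hence $\bar w=\lim_{\gamma\to1}U(\gamma)/h(\gamma)$.

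For the second claim, use actions $a=\pm1$ and the policy $\mu_\theta(s,a)\propto e^{\theta a}$ at $\theta=0$, so that $\psi_{sa}=a$ and $F=1$. Let $e_1,\ldots,e_{S-1}$ be orthonormal vectors orthogonal to the constants. Given $\lambda_i\in(0,\frac1{2S}]$ and real numbers $\beta_i$, set

$$\mathcal P^a_{ss'}=\frac1S+\sum_{i=1}^{S-1}\big(\lambda_ie_i(s)+\epsilon a\beta_i\big)e_i(s'),\qquad \mathcal R^a_s=\epsilon^2\beta_0a+\epsilon\sum_{i=1}^{S-1}e_i(s).$$

For small $\epsilon>0$, this is an MDP with positive transition probabilities, and

$$w_\gamma=\epsilon^2\Big(\beta_0+\sum_{i=1}^{S-1}\frac{\beta_i\gamma}{1-\lambda_i\gamma}\Big).$$

Also $A^\gamma(s,a)=aw_\gamma$, so the construction covers setting (T) as well. Choose distinct $\lambda_1,\ldots,\lambda_{2S-2}\in(0,\frac1{2S}]$ and expand in partial fractions:

$$\prod_{j=1}^{2S-2}\frac{\gamma-\gamma_j}{1-\lambda_j\gamma}=\beta_0+\sum_{i=1}^{2S-2}\frac{\beta_i\gamma}{1-\lambda_i\gamma}.$$

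Build one MDP from $\beta_0$ and the first $S-1$ fractions. Build another from the negatives of the remaining fractions. Their biased directions differ by $\epsilon^2$ times the left side, which vanishes at every $\gamma_j$ but not at one. □

## 5. Algorithms

The weights $\ell_j$ can be very large, so the preceding formulas can greatly amplify critic error. Algorithm 1 controls this by fitting a power series that decays as quickly as the critic's answers allow. Each fit is a convex feasibility problem, and in setting (T) it is a linear program.

---

**Algorithm 1** Extrapolated natural actor-critic (one update)

**Input:** parameters $\theta$, interval $\Gamma$, a $\delta$-accurate critic with $0<\delta\le1$, and step size $\eta$.

1. Cut $\Gamma$ into at most $\lceil\log_2H\rceil$ intervals, on each of which $1-\gamma$ varies by a factor of at most two. Set $D=\lceil\log_3(4H/\delta)\rceil$.
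2. **Run the critic.** In each interval $[x-h,x+h]$, take the nodes $x+h\cos\frac{j\pi}{4D}$ for $j=0,\ldots,4D$. Let $y_\gamma$ be the critic's answer at node $\gamma$.
3. **Fit.** For $t=1,2,\ldots$, set $L=\lceil t\log_2(8t/\delta)\rceil$ and look for vectors $\hat c_0,\ldots,\hat c_{L-1}$ such that
$$\|\hat c_k\|\le4\cdot2^{-k/t}\ \text{ for all }k,\qquad \Big\|\sum_k\gamma^k\hat c_k-y_\gamma\Big\|\le2\delta\ \text{ at all nodes}.$$
Stop at the first $t$ for which they exist.
4. **Update the actor.** Set $\hat w=\sum_k\hat c_k$ and $\theta\leftarrow\theta+\eta\hat w$.

---

As in the theory of optimal recovery (Micchelli & Rivlin, 1977), the error is governed by an extremal problem. Put $u=\rho\gamma_-$ and $v=\rho\gamma_+$, and define

$$\Omega(\delta)=\sup\Big\{f(\rho)\ :\ f(z)=\sum_{k\ge0}b_kz^k,\ \ b_k\in[-1,1],\ \ |f|\le\delta\text{ on }[u,v]\Big\}. \tag{5}$$

With $Y(x)=(x-u)(x-v)(1-ux)(1-vx)$, define also

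$$\alpha=\int_\rho^1\frac{dx}{\sqrt{Y(x)}}\Bigg/\int_v^1\frac{dx}{\sqrt{Y(x)}}\ \in(0,1). \tag{6}$$

**Lemma 2.** *For all $0<\delta\le1$,*

$$\Omega(\delta)\le9\,\delta^\alpha\Big(\tau\sqrt{2+\ln(\tau/\delta)}\Big)^{1-\alpha}.$$

*There are $c,\delta_0>0$, depending only on $\tau$ and $\Gamma$, such that for all $0<\delta\le\delta_0$,*

$$\Omega(\delta)\ge c\,\delta^\alpha\big(\ln(1/\delta)\big)^{(1-\alpha)/2}.$$

The proof is in the appendix. The number $\alpha$ is a harmonic measure. Such exponents are classical in the continuation of bounded analytic functions; see Demanet & Townsend (2019) and Trefethen (2020). Borwein et al. (1999) studied related problems for bounded coefficients. The functions in Equation 5 need not be bounded on the unit disk, and this is the source of the logarithmic factor.

**Theorem 3.** *In both settings, Algorithm 1 makes at most $(4D+1)\lceil\log_2H\rceil$ calls to the critic. If the policy has mixing time at most $\tau$, then the algorithm stops at some $t\le\tau$, and*

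$$\|\hat w-\bar w\|\le8\,\Omega(\delta)\le72\,\delta^\alpha\Big(\tau\sqrt{2+\ln(\tau/\delta)}\Big)^{1-\alpha}.$$

*Proof.* The number of calls follows from steps 1 and 2. For $t=\tau$, Lemma 1 gives $\sum_{k\ge L}\|c_k\|\le8\tau\rho^L\le\delta$, so $c_0,\ldots,c_{L-1}$ are feasible. The algorithm therefore stops at some $t\le\tau$.

Set $\hat c_k=0$ for $k\ge L$. Choose a linear functional $\xi$ of dual norm one with $\xi(\bar w-\hat w)=\|\bar w-\hat w\|$, and let

$$g(\gamma)=\sum_k\xi(c_k-\hat c_k)\,\gamma^k.$$

The $k$th coefficient of $g$ is at most $8\rho^k$ in absolute value. Also $|g|\le3\delta$ at every node, and $g(1)=\|\bar w-\hat w\|$.

We next bound $g$ between the nodes. An interval $[x-h,x+h]$ from step 1 satisfies $h\le(1-x)/3$. The $i$th Taylor coefficient of $g$ at $x$ has absolute value at most $8\sum_k\binom kix^{k-i}=8(1-x)^{-i-1}$. So the Taylor polynomial $p$ of degree $D$ satisfies

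$$|g-p|\le4H\,3^{-D}\le\delta$$

on the interval. In particular, $|p|\le4\delta$ at its nodes.

The function $p(x+h\cos\varphi)$ is a trigonometric polynomial of degree at most $D$. If $B$ is its maximum absolute value, then Bernstein's inequality bounds its derivative by $DB$. Every $\varphi\in[0,\pi]$ is within $\pi/(8D)$ of the angle of a node. Hence $B\le4\delta+\pi B/8$, which gives $B\le7\delta$. It follows that $|g|\le8\delta$ on all of $\Gamma$.

The function $f(z)=g(z/\rho)/8$ is therefore feasible in Equation 5, and $g(1)=8f(\rho)\le8\,\Omega(\delta)$. Lemma 2 gives the second inequality. □

The exponent has a simple limit. Substituting $x=1-(1-v)y$ in Equation 6 gives $(x-v)(1-vx)=(1-v)^2(1-y)(1+vy)$. Fix $\gamma_-$, and let $\tau,H\to\infty$ with $H(1-\rho)\to\lambda\in(0,\infty)$. The other two factors of $Y$ converge uniformly to positive constants, so

$$\alpha\to\frac2\pi\arcsin\frac{\lambda}{1+\lambda}.$$

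For example, if the largest discount factor equals the mixing rate $\rho$, then $\alpha\to1/3$.

## 6. Convergence

We now iterate Algorithm 1, writing $\theta_k$, $\hat w_k$, and $\bar w_k$ for the quantities at update $k$. Standard arguments convert Theorem 3 into guarantees for the actor. The tabular argument is the exponential weights analysis of Even-Dar et al. (2009).

**Theorem 4.** *Suppose that every stationary policy has mixing time at most $\tau$.*

*(a) In setting (T), with $\theta_0=0$, every stationary policy $\pi^*$ satisfies*

$$\bar J(\pi^*)-\frac1K\sum_{k<K}\bar J(\mu_{\theta_k})\le16\,\Omega(\delta)+\frac{\ln|\mathcal A|}{\eta K}+32\eta\tau^2.$$

*(b) In setting (P), suppose that $\nabla\bar J$ is $\beta$-Lipschitz in the Euclidean norm, that $F\succeq\lambda I$ for all $\theta$, and that $0<\eta\le\lambda/\beta$. Then*

$$\frac1K\sum_{k<K}\|\bar w_k\|^2\le64\,\Omega(\delta)^2+\frac4{\eta K}.$$

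*Proof.* (a) The constraints in step 3 give $\|\hat w_k\|\le8\tau$. Fix $s$ and put $Z_k=\sum_ae^{\theta_k(s,a)}$. By Hoeffding's lemma,

$$\ln(Z_{k+1}/Z_k)\le\eta\sum_a\mu_{\theta_k}(s,a)\hat w_k(s,a)+32\eta^2\tau^2.$$

Also $Z_0=|\mathcal A|$ and $\ln Z_K\ge\sum_a\pi^*(s,a)\theta_K(s,a)$. Summing over $k$ gives

$$\frac1K\sum_{k<K}\sum_a\big(\pi^*(s,a)-\mu_{\theta_k}(s,a)\big)\hat w_k(s,a)\le\frac{\ln|\mathcal A|}{\eta K}+32\eta\tau^2.$$

By Theorem 3, replacing $\hat w_k$ with $\bar w_k$ changes the left side by at most $16\,\Omega(\delta)$. The advantage $\bar w_k(s,\cdot)$ has mean zero under $\mu_{\theta_k}(s,\cdot)$. With $\bar V_k$ the differential value function of $\mu_{\theta_k}$, it satisfies

$$\bar w_k(s,a)=\mathcal R^a_s-\bar J(\mu_{\theta_k})+\sum_{s'}\mathcal P^a_{ss'}\bar V_k(s')-\bar V_k(s).$$

Its mean under the stationary state-action distribution of $\pi^*$ is thus $\bar J(\pi^*)-\bar J(\mu_{\theta_k})$. Averaging over the stationary distribution of $\pi^*$ proves (a).

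(b) We have $\nabla\bar J(\theta_k)=F\bar w_k$ and $\beta\eta\|\hat w_k\|_2^2\le\|\hat w_k\|^2$. Smoothness then gives

$$\bar J(\theta_{k+1})-\bar J(\theta_k)\ge\eta\,\bar w_k^\top F\hat w_k-\frac\eta2\|\hat w_k\|^2=\frac\eta2\Big(\|\bar w_k\|^2-\|\hat w_k-\bar w_k\|^2\Big).$$

Sum over $k$, and use $|\bar J|\le1$ and Theorem 3. □

With $\eta=K^{-1/2}$, the bound in (a) tends to $16\,\Omega(\delta)$. A sufficiently accurate critic therefore brings a randomly chosen iterate arbitrarily close, in expectation, to the optimal average reward, however short the horizon $H$ is.

## 7. Analysis of Biased Critics

We now show that Theorems 3 and 4(a) have the best possible dependence on $\delta$. Consider any algorithm that learns about the MDP only by calling a $\delta$-accurate critic. It may be randomized, may know $\tau$, and may make any number of adaptive calls at any $\theta$ and any $\gamma\in\Gamma$.

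**Theorem 5.** *For every $\tau$, $\Gamma$, and $0<\delta\le1$, there are two finite MDPs with two actions in which every stationary policy has mixing time at most $\tau$, and for which the following is true. For every such algorithm, each statement below holds on at least one of the two MDPs, for some $\delta$-accurate critic.*

*(a) In setting (T), its estimate of $\bar w$ at $\theta=0$ has expected error at least $\Omega(\delta)/3$.*

*(b) In setting (P), with a one-parameter policy, its estimate of $\bar w$ at $\theta=0$ has expected error at least $\Omega(\delta)/(6\tau)$.*

*(c) In either setting, the policy that it returns has expected average reward at least $\Omega(\delta)/(6\tau)$ below the optimum.*

*Proof.* Take a feasible series in Equation 5 whose value at $\rho$ is at least $0.9\,\Omega(\delta)$. Multiply it by $0.45$ and truncate it at a large degree $N\ge1$. This gives a polynomial $f(z)=\sum_{k=0}^Nb_kz^k$ with

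$$|b_k|\le1,\qquad |f(\rho\gamma)|\le\delta/2\ \text{ for all }\gamma\in\Gamma,\qquad f(\rho)\ge\Omega(\delta)/3.$$

For $\sigma=\pm1$, the MDP $M_\sigma$ has actions $a=\pm1$, a state $o$, and states $(k,x)$ with $1\le k\le N$ and $x=\pm1$.

* In state $o$, action $a$ earns $b_0\sigma a$. The next state is $(1,\sigma a)$ with probability $\rho$, and $o$ otherwise.
* In state $(k,x)$, both actions earn $b_kx$. If $k<N$, the next state is $(k+1,x)$ with probability $\rho$, and $o$ otherwise. If $k=N$, the next state is $o$.

Every transition leads to $o$ with probability at least $1-\rho$, so Equation 1 holds for every policy. The times of the visits to $o$ do not depend on the actions. In particular, $\bar d(o)$ depends on neither the policy nor $\sigma$, and $\bar d(o)\ge1-\rho\ge1/(2\tau)$.

Let $\bar a$ be the policy's mean action in state $o$. An action taken there affects the rewards only until the next visit to $o$. Hence, for every policy,

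$$A^\gamma(o,a)=\sigma(a-\bar a)f(\rho\gamma),\qquad \bar A(o,a)=\sigma(a-\bar a)f(\rho),\qquad \bar J=\sigma\,\bar a\,\bar d(o)f(\rho). \tag{7}$$

The advantages in all other states are zero.

In setting (T), Equation 7 gives $\|w_\gamma\|\le2|f(\rho\gamma)|\le\delta$. In setting (P), take $\mu_\theta(s,a)\propto e^{\theta a}$. Then $\psi_{sa}=a-\bar a$, $F=1-\bar a^2$, and $w_\gamma=\sigma\bar d(o)f(\rho\gamma)$, so again $\|w_\gamma\|\le\delta$. Thus the critic that always answers zero is $\delta$-accurate on both MDPs, for all $\theta$ and all $\gamma\in\Gamma$. With this critic, the distribution of the algorithm's output does not depend on $\sigma$.

At $\theta=0$, the two vectors $\bar w$ are negatives of each other. Their norm is $f(\rho)$ in (T) and $\bar d(o)f(\rho)$ in (P). By the triangle inequality, the error of any estimate, averaged over $\sigma$, is at least this norm. This proves (a) and (b).

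By Equation 7, the loss of a policy in $M_\sigma$ is $(1-\sigma\bar a)\bar d(o)f(\rho)$. Its average over $\sigma$ is $\bar d(o)f(\rho)\ge\Omega(\delta)/(6\tau)$, which proves (c). □

In setting (T), the optimal worst-case error therefore lies between $\Omega(\delta)/3$ and $8\,\Omega(\delta)$. Together with Lemma 2, Theorems 3–5 establish the rate stated in the introduction, both for the direction in either setting and for the tabular policy's loss.

The same construction gives two further conclusions. First, reporting state values does not improve the rate. In $M_\sigma$, a visit to $o$ at time $t$ contributes $\gamma^t\sigma a_tf(\rho\gamma)$ to the expected return, and the rewards before the first visit do not depend on $\sigma$. So $Q^\gamma$ is within $H|f(\rho\gamma)|$ of a table that does not depend on $\sigma$. Replacing $f$ with $f/H$ shows that Theorem 5 holds, with its bounds divided by $H$, even if the critic also reports all of $Q^\gamma$ to accuracy $\delta$.

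Second, a deterministic algorithm needs on the order of $\log(1/\delta)$ calls to reach the optimal rate. Suppose that it makes $m$ calls, at $\gamma_1,\ldots,\gamma_m$, when every answer is zero. Use the construction with $f(z)=2^{-m}\prod_j(z-\rho\gamma_j)$, whose coefficients lie in $[-1,1]$. The zero answers are then exact, while $f(\rho)\ge(4H)^{-m}$.

## 8. Discussion and Conclusion

We have shown that Equation 2 is needed only because the biased algorithms use a single discount factor. On any finite mixing MDP, their outputs at several discount factors determine the average reward natural gradient. We also found the exact order of the error that remains when these outputs are inexact, and gave an algorithm that attains it without knowing the mixing time.

Thomas asked how the discount factor of the biased algorithms should be chosen. When several may be used, Equation 6 quantifies the choice. Any interval works with an exact critic. With an inexact critic, short horizons are costly: when $H$ is a small fraction of a large $\tau$, the exponent $\alpha$ is of order $H/\tau$, and the critic must be very accurate.

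Our lower bounds concern worst-case errors in discounted critics for the original reward, with no bound on the number of states. They do not apply to methods that use average reward critics (Bhatnagar et al., 2009), modified rewards (Tang et al., 2021), or raw trajectories (Johari et al., 2025). We have not determined the optimal rates for a fixed number of states or for reversible chains.

## Appendix: Proof of Lemma 2

The upper bound adapts the classical two-constants theorem. The lower bound starts from Chebyshev polynomials in a conformal coordinate and estimates their Taylor coefficients as oscillatory integrals. Szehr & Zarouf (2020) used such estimates for powers of a Blaschke factor.

**The harmonic measure.** On the domain $\{|z|<1/v\}\setminus[u,v]$, the polynomial $Y$ has a single-valued analytic square root that is positive on $(v,1/v)$. On the unit circle, $\sqrt{Y(z)}=z\,|z-u|\,|z-v|$. Choose $\kappa>0$ so that

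$$\phi(t)=\int_0^t\frac{\kappa\,dy}{|e^{iy}-u|\,|e^{iy}-v|}$$

satisfies $\phi(2\pi)=2\pi$. The integral of $\kappa/\sqrt Y$ around the unit circle is then $2\pi i$. Consequently

$$\Phi(z)=\exp\Big(\kappa\int_1^z\frac{d\zeta}{\sqrt{Y(\zeta)}}\Big)$$

is single-valued, analytic, and nonzero on this domain. It satisfies $\Phi(e^{it})=e^{i\phi(t)}$ and $\Phi(\bar z)=\overline{\Phi(z)}$.

The singularities of $1/\sqrt Y$ at $u$ and $v$ are integrable. So $\Phi$ extends continuously to $[u,v]$ from above and from below, and the two extensions are complex conjugates. Because $Y\le0$ on $[u,v]$, both have the constant modulus

$$q=\exp\Big(-\kappa\int_v^1\frac{dx}{\sqrt{Y(x)}}\Big)\in(0,1).$$

Thus $\omega=\ln|\Phi|/\ln q$ is continuous on the closed unit disk and harmonic off $[u,v]$. It equals one on $[u,v]$ and zero on the unit circle, so $0\le\omega\le1$. By Equation 6, $\omega(\rho)=\alpha$ and $\Phi(\rho)=q^\alpha$.

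**Upper bound.** Let $f$ be feasible in Equation 5. For $t>0$, put $r=\rho^{1/(2+t)}$, so that $v<\rho<\sqrt\rho<r<1$. The maximum principle on the annulus $v<|z|<1$ gives $\omega(z)\le\ln|z|/\ln v$. In particular, $\omega\le1/(2+t)$ on the circle $|z|=r$.

The function $|f|^2e^{2t\omega}$ is continuous on $|z|\le r$. It is subharmonic off $[u,v]$, because there it is locally the squared modulus of an analytic function. It is at most $\delta^2e^{2t}$ on $[u,v]$ and at most $e^2|f|^2$ on $|z|=r$.

Let $W\ge0$ be the harmonic function on $|z|<r$ with boundary values $|f|^2$. The maximum principle gives

$$f(\rho)^2e^{2t\alpha}\le\delta^2e^{2t}+e^2\,W(\rho).$$

Bounding the Poisson kernel by its maximum and using Parseval's identity,

$$W(\rho)\le\frac{r+\rho}{r-\rho}\sum_kb_k^2r^{2k}\le\frac{1+\sqrt\rho}{1-\sqrt\rho}\cdot\frac1{1-r^2}\le8\tau\cdot\tau(2+t).$$

The last step applies $1-2^{-x}\ge x/2$ twice. Now let $\Lambda=2+\ln(\tau/\delta)$ and choose $t=\ln(\tau\sqrt\Lambda/\delta)>0$. Then $2+t=\Lambda+\frac12\ln\Lambda\le1.2\Lambda$, and

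$$f(\rho)^2e^{2t\alpha}\le(1+9.6e^2)\,\tau^2\Lambda\le81\,\tau^2\Lambda.$$

Hence $|f(\rho)|\le9\,\tau\sqrt\Lambda\,e^{-t\alpha}=9\,\delta^\alpha(\tau\sqrt\Lambda)^{1-\alpha}$.

**Lower bound.** All constants below are positive and depend only on $\tau$ and $\Gamma$. For an integer $N\ge1$, let

$$f_N(z)=(1-z^2)\Big(\Phi(z)^N+\big(q^2/\Phi(z)\big)^N\Big).$$

The two boundary values of $\Phi$ at a point of $[u,v]$ have product $q^2$, so $f_N$ is continuous across $[u,v]$. By Morera's theorem it is analytic on $|z|<1/v$. Its Taylor coefficients are real, and

$$|f_N|\le2q^N\ \text{ on }[u,v],\qquad f_N(\rho)\ge(1-\rho^2)\,q^{\alpha N}. \tag{8}$$

We claim that all of these coefficients are at most $C/\sqrt N$ in absolute value. By Cauchy's formula on the unit circle and the identity $1-e^{2it}=-2ie^{it}\sin t$, the $k$th coefficient has absolute value at most

$$\frac1\pi\Bigg|\int_{-\pi}^{\pi}\sin t\;e^{i(N\phi(t)-(k-1)t)}\,dt\Bigg|+2q^{2N}.$$

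Direct differentiation gives

$$\phi''(t)=-\phi'(t)\,\sin t\,\Big(\frac u{|e^{it}-u|^2}+\frac v{|e^{it}-v|^2}\Big).$$

Since $u\ge0$ and $v>0$, we have $|\phi''(t)|\ge c_1|\sin t|$.

We use van der Corput's lemma (Stein, 1993, Chapter VIII): if a smooth real function $\Psi$ satisfies $|\Psi''|\ge\lambda>0$ on an interval, then the integral of $e^{i\Psi}$ over that interval has modulus at most $8/\sqrt\lambda$.

On $(0,\pi)$, write $\sin t=\int_0^1\mathbf 1\{\sin t>y\}\,dy$. For each $y\in(0,1)$, the set where $\sin t>y$ is an interval. On it, the second derivative of the phase $N\phi(t)-(k-1)t$ has absolute value at least $c_1Ny$. The integral over $(0,\pi)$ therefore has modulus at most

$$\int_0^1\frac{8\,dy}{\sqrt{c_1Ny}}=\frac{16}{\sqrt{c_1N}},$$

uniformly in $k$. The same argument applies on $(-\pi,0)$. Since $q^{2N}=O(N^{-1/2})$, the claim follows.

Let $N$ be the least positive integer with $2\sqrt N q^N/C\le\delta$. By the claim and Equation 8, $\sqrt Nf_N/C$ is feasible in Equation 5. Since $q^N\le C\delta/2$, for all small $\delta$ we have $N\ge2$ and $N\ge c_2\ln(1/\delta)$. The minimality of $N$ gives $2\sqrt Nq^N/C>q\delta$. Therefore

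$$\Omega(\delta)\ge\frac{1-\rho^2}{C}\sqrt N\,q^{\alpha N}=\frac{1-\rho^2}{C}\big(\sqrt Nq^N\big)^\alpha N^{(1-\alpha)/2}\ge c\,\delta^\alpha\big(\ln(1/\delta)\big)^{(1-\alpha)/2}.$$

□
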